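# Minimax excess risk of density-convoluted tensor support vector machines

Claude

*Autonomous unpublished manuscript*

Low-rank classifiers are widely used for tensor data, although the best linear classifier rarely has exactly low rank. In this paper, we determine how this misspecification affects the density-convoluted tensor support vector machine (DCT-SVM) of Wang, Zhou, Yang and Mai, who bounded its excess risk by $O_p(n^{-1/4})$. Let $p_1\ge p_2$ be the two largest tensor dimensions, $R\le p_2/2$ the CP rank, and $p_0$ the number of vector predictors, at most polynomial in $p_1$. Let $A$ bound the increase in population risk caused by the rank constraint. We prove that the minimax excess risk of rank-$R$ classifiers has the exact order

$$\min\left\{\frac1{\sqrt n},\ \frac{p_0+Rp_1}{n}+\sqrt{\frac{ARp_2}{n}\log\Big(e+\min\Big\{\frac{p_1}{p_2},\frac1{Ap_2^2}\Big\}\Big)}\right\},$$

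and that DCT-SVM attains it without knowing $A$. Thus the longest mode enters the cost of misspecification only through a logarithm, and this logarithm cannot be removed. The only condition on the data is boundedness.

AMS 2000 subject classifications: Primary 62H30; secondary 62C20.

Keywords and phrases: CP decomposition, Excess risk, Minimax rate, Model misspecification, Support vector machines, Tensor data classification.

## 1. INTRODUCTION

Predictors in neuroimaging and online advertising often come as multidimensional arrays, and one mode is often much longer than the others. For example, the advertising data analyzed in [21] are indexed by 136 campaigns, 3 devices and 2 age groups. A common way of using this structure is to fit a linear classifier whose coefficient has a CANDECOMP/PARAFAC (CP) decomposition of small rank $R$ [23].

Wang, Zhou, Yang and Mai [21] combined this decomposition with a kernel-smoothed hinge loss to obtain DCT-SVM. For bounded predictors and parameters, they proved that the excess risk over the best rank-$R$ classifier is $O_p(n^{-1/4})$. Their theorem does not assume that the low-rank model is correct.

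General learning theory already gives more. Rademacher bounds for linear classes [4] yield the order $n^{-1/2}$. Let $d$ be the order of the number of parameters, and let $A$ be the risk lost by imposing the rank constraint. Localization [2], with the dimension bound of [9] or the covering bound of [22], yields

$$d/n+\sqrt{Ad/n} \tag{1.1}$$

up to logarithms. Some slow term is unavoidable over a non-convex class [15]. The minimum of $n^{-1/2}$ and (1.1) is the best bound for this problem that we know how to obtain from the literature.

In this work, we show that this bound is not sharp, and we find the sharp one. The factor $d$ in the slow term of (1.1) can be replaced by $Rp_2$ times an explicit logarithm, where $p_2$ is the *second* largest dimension. We also prove a matching lower bound for all rank-$R$ estimators, which includes both arguments of the logarithm and holds at every sample size.

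For the upper bound, we profile out the longest mode and bound the entropy of the resulting set of population minimizers. For the lower bound, we construct distributions with exponentially many well-separated best rank-$R$ classifiers. Both steps build on earlier ideas. Profiling linear parameters is the variable projection of [10]. Empirical risk minimization over unions of linear classes is studied for the square loss in [7]. Perturbing a distribution that has several risk minimizers is the method of [15, 14], and [14] relates the error of empirical risk minimization to the complexity of the set of minimizers. Rates that vary with the approximation error appear in [19] for nonparametric classes.

We remark that fast rates are known in several related settings. Support tensor and matrix machines with convex penalties are analyzed in [16, 6], and rank-constrained least squares in the trace regression model is analyzed in [13]. Under misspecification, fast rates have been obtained by aggregation [1] and, for particular designs, by convex relaxation [12, 8]. These last estimators are allowed to leave the model, whereas DCT-SVM returns a rank-$R$ tensor.

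### 1.1 Notations and structure

We write $\|\cdot\|$ for the Euclidean or Frobenius norm of an array and for the $L_2$ norm of a function. The operator norm is $\|\cdot\|_{\rm op}$, the mode-1 matricization of $\mathcal B$ is $\mathcal B_{(1)}$, and $\mathbb D(h,r)$ is the closed ball with center $h$ and radius $r$. Minimum and maximum are denoted by $\wedge$ and $\vee$.

Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, may change between occurrences. They depend only on the order $M$, the bounds $\Pi,\Pi'$ and the loss function, all introduced below. They never depend on $n$, $R$, the dimensions or the distribution.

Section 2 reviews DCT-SVM, Section 3 states the results, and Section 4 discusses their limits. The appendix contains the proofs.

## 2. METHODOLOGY

### 2.1 Review of DCT-SVM

We observe $n$ independent copies of $(y,\mathbf z,\mathcal X)\in\{-1,1\}\times\mathbb R^{p_0}\times\mathbb R^{p_1\times\cdots\times p_M}$. Here $M\ge2$, and the modes are ordered so that $p_1\ge\cdots\ge p_M$. For $\theta=(\alpha_0,\boldsymbol\alpha,\mathcal B)$, put $f_\theta=\alpha_0+\mathbf z^\top\boldsymbol\alpha+\langle\mathcal B,\mathcal X\rangle$. As in [21, Section 3], we suppose that $\|\mathbf z\|\vee\|\mathcal X\|\le\Pi$ almost surely, and we work in

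$$\Theta^\circ=\{\theta:|\alpha_0|\vee\|\boldsymbol\alpha\|\vee\|\mathcal B\|\le\Pi'\}.$$

Thus $|f_\theta|\le b:=\Pi'(1+2\Pi)$.

Let $\Theta\subset\Theta^\circ$ consist of the parameters with $\mathcal B=[\![\mathbf B_1,\dots,\mathbf B_M]\!]$ for some $\mathbf B_m\in\mathbb R^{p_m\times R}$, that is, with CP rank at most $R$. In [21], the first rows of $\mathbf B_1,\dots,\mathbf B_{M-1}$ are set to one and the first row of $\mathbf B_M$ is sorted. The parameters admitting such a decomposition form a dense subset $\Theta_S$ of $\Theta$. On $\Theta_S$, let $\mathcal P(\theta)$ be the infimum of $\|\boldsymbol\alpha\|^2+\sum_m\|\mathbf B_m\|^2$ over these decompositions.

For a kernel $K$ and a fixed bandwidth $\delta>0$, the loss is

$$\phi(t)=\int(1-u)_+\,\delta^{-1}K\{(u-t)/\delta\}\,\mathrm du.$$

Let $L(\theta)=\mathbb E\phi(yf_\theta)$, and let $L_n$ be its empirical version. The DCT-SVM estimator $\hat\theta$ is any point of $\Theta_S$ that minimizes $L_n+\lambda\mathcal P$ to within $1/n$, where $\lambda\ge0$.

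### 2.2 Approximation error of the CP decomposition

The excess risk and the approximation error are

$$\mathcal R(\theta)=L(\theta)-\inf_\Theta L,\qquad A=\inf_\Theta L-\min_{\Theta^\circ}L.$$

The quantity $A$ compares two classes of linear classifiers. It vanishes whenever a best linear classifier in $\Theta^\circ$ has rank at most $R$, even if the Bayes rule is nonlinear.

## 3. LEARNING THEORY

We use the following condition on the kernel.

**Assumption 1.** *The kernel $K$ is a bounded symmetric density with a finite first absolute moment, and it is bounded away from zero on $[-(1+b)/\delta,(1+b)/\delta]$.*

This is the assumption of [21], together with boundedness of $K$ and the moment condition that makes $\phi$ finite. It holds for the Gaussian kernel with any $\delta$, and for the Epanechnikov kernel with $\delta>1+b$. Since $\phi'(t)=-\int_{-\infty}^{(1-t)/\delta}K$, there are constants $0<\kappa\le\beta$ such that

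$$-1\le\phi'\le0,\qquad \phi'(0)\le-1/2,\qquad \kappa\le\phi''\le\beta\ \text{ a.e. on }[-b,b]. \tag{3.1}$$

Put $d=p_0+Rp_1$ and $q=Rp_2$. For $a\ge0$, with $1/0=\infty$, define

$$\Lambda(a)=\Big\{q\log\Big(e+\frac{p_1}{p_2}\Big)+\log(1+p_0)\Big\}\wedge\Big\{q\log\Big(e+\frac1{ap_2^2}\Big)\Big\},$$

$$\psi_n(a)=\frac1{\sqrt n}\wedge\Big\{\frac dn+\sqrt{\frac{a\Lambda(a)}n}\Big\}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $R\le p_2$. For all $n\ge1$, $\lambda\ge0$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\mathcal R(\hat\theta)\le Ct\,\psi_n(A)+2\inf_{\theta\in\Theta_S}\{\mathcal R(\theta)+\lambda\mathcal P(\theta)\}.$$

If $R>p_2$, the theorem holds with $p_1\vee R$ and $R$ in place of $p_1$ and $p_2$. Indeed, padding $\mathcal X$ with zeros does not change the classes of functions $f_\theta$.

When $L$ has a minimizer $\theta^*$ in $\Theta_S$, the last term is at most $2\lambda\mathcal P(\theta^*)$. So $\mathcal R(\hat\theta)=O_p(\psi_n(A))$ if $\lambda\mathcal P(\theta^*)\lesssim\psi_n(A)$. A minimizer is not needed, however. A finite $(1/n)$-net of $\Theta$ inside $\Theta_S$ shows that the last term is $O(1/n)$ for all $\lambda$ below a positive threshold that does not depend on the distribution.

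The next theorem gives the lower bound. Let

$$\mathfrak M_n(a)=\inf_{\tilde\theta}\ \sup_{\mathrm P:\,A\le a}\mathbb E\,\mathcal R(\tilde\theta),$$

where $\tilde\theta$ ranges over all estimators with values in $\Theta$, and $\mathrm P$ over distributions with $\|\mathbf z\|\vee\|\mathcal X\|\le\Pi$.

**Theorem 2.** *Suppose Assumption 1 holds and $2R\le p_2$. For all $n\ge1$ and $a\ge0$,*

$$\mathfrak M_n(a)\gtrsim\frac1{\sqrt n}\wedge\left\{\frac dn+\sqrt{\frac{aq}{n}\log\Big(e+\Big\{\frac{p_1}{p_2}\wedge\frac1{ap_2^2}\Big\}\Big)}\right\}.$$

*Consequently, if $\log(1+p_0)\lesssim q\log(e+p_1/p_2)$, then $\mathfrak M_n(a)\asymp\psi_n(a)$, and DCT-SVM with sufficiently small $\lambda$ attains this order for all $a$ simultaneously.*

The condition on $p_0$ holds whenever $p_0$ is bounded by a fixed power of $p_1$. Theorem 1 also has a consequence for the 0-1 loss.

**Theorem 3.** *Under the conditions of Theorem 1, suppose that $f_{\theta^*}$ minimizes the $\phi$-risk over all measurable functions for some $\theta^*\in\Theta_S$, and that $\lambda\mathcal P(\theta^*)\lesssim\psi_n(0)$. Then the misclassification probability of $\operatorname{sign}f_{\hat\theta}$ exceeds the Bayes risk by $O_p(n^{-1/4}\wedge\sqrt{d/n})$.*

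The corresponding order in [21] is $n^{-1/8}$. The hypothesis there is phrased through the 0-1 risk. We phrase it through the $\phi$-risk, because the comparison inequality of [3] used there measures the $\phi$-risk against all measurable functions.

To illustrate the results, take the format used in the simulations of [21], namely $p\times5\times2$ tensors with $R=2$ and $p_0=p$. The minimax rate is

$$n^{-1/2}\wedge\Big\{p/n+\sqrt{A\log(e+p\wedge A^{-1})/n}\Big\}.$$

For $p\asymp n^{1/4}$ and $A\asymp n^{-1/4}$, this equals $n^{-5/8}\sqrt{\log n}$, whereas the Rademacher bound and (1.1) give at best $n^{-1/2}$.

## 4. DISCUSSION

We have determined the minimax excess risk of low-rank tensor classification under the density-convoluted loss, as a function of the sample size, the dimensions, the rank and the approximation error. The proofs use the loss only through convexity and (3.1), so they also apply to logistic regression.

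Some limits remain. Like the theory in [21], our results concern global minimization over a bounded parameter set, with $M$ and $\delta$ fixed. The lower bound requires $2R\le p_2$. Some restriction is necessary, since the class is convex when $M=2$ and $R=p_2$. The lower bound does not apply to estimators of larger rank. Finally, we have not determined whether the term $\log(1+p_0)$ in $\Lambda$ is needed when $p_0$ is exponentially large.

## A. APPENDIX: TECHNICAL PROOFS

Theorems 1 and 2 involve $\phi$ only on $[-b,b]$. In their proofs we extend it from this interval so that $\kappa\le\phi''\le\beta$ a.e. on $\mathbb R$. Let $\mathcal H$ be the finite-dimensional subspace of $L_2$ formed by the affine functions of $(\mathbf z,\mathcal X)$, and let $\mathcal F=\{f_\theta:\theta\in\Theta\}$. Viewed as a function on $\mathcal H$, the risk $L$ is $\kappa$-strongly convex and has a $\beta$-Lipschitz gradient.

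We first present five lemmas for Theorem 1. For a subset $\mathcal S$ of a Euclidean space, let $\mathrm{vc}(\mathcal S)$ be the VC dimension of the sets $\{(g,t):\langle g,s\rangle>t\}$, $s\in\mathcal S$. It is invariant under translation and dilation. Raising the thresholds slightly makes all inequalities in a shattering strict, so it is also unchanged by taking the closure.

**Lemma 1.** *If $\mathrm{vc}(\mathcal S)\le v$, $v\ge1$ and $0<\epsilon\le1$, then an $\epsilon r$-separated subset of $\mathcal S\cap\mathbb D(h,r)$ has at most $(C/\epsilon)^v$ points. For the image of a polynomial map of degree $D$ in $k$ variables, one may take $v\le Ck\log(2D)$.*

*Proof.* The second statement is the bound of Goldberg and Jerrum [9]. For the first, take $h=0$ and $r=1$, and let $(g,t)$ be standard Gaussian. The sets indexed by $s$ and $s'$ differ with probability $\pi^{-1}$ times the angle between $(s,-1)$ and $(s',-1)$. The sine of this angle is at least $\|s-s'\|/2$. Now apply Haussler's theorem [11]: a class of VC dimension $v$ contains at most $e(v+1)(2e/u)^v$ sets whose pairwise symmetric differences have probability at least $u$. □

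**Lemma 2.** *Let $S\in\mathbb R^{k\times k}$, $a_0,\dots,a_m\in\mathbb R^k$ and $a_1',\dots,a_m'\in\mathbb R$ be polynomial in $(w,\mu)\in\mathbb R^l\times\mathbb R$. Suppose their degrees are at most $D\ge1$ in $w$ and $D_0\ge1$ in $\mu$, and that $\|S^{-1}\|_{\rm op}\le1$ everywhere. If the functions $F_i=a_i^\top S^{-1}a_0+a_i'$, $1\le i\le m$, realize all $2^m$ strict sign patterns, then*

$$m\lesssim l\log\{D(2+k/l)\}+\log D_0.$$

*Proof.* Write $\xi=(w,\mu)$. By Sard's theorem, there is a vector $\xi_0$ such that all critical points of

$$\Phi(\xi)=\sum_i\log|F_i(\xi)|-\|\xi-\xi_0\|^2/2$$

on $\{\prod_iF_i\ne0\}$ are nondegenerate. Each $F_i$ has polynomial growth, so $\Phi$ attains a maximum on the open set belonging to each sign pattern. Hence there are at least $2^m$ critical points.

They correspond to solutions in $(\xi,u,u',\zeta)$ of

$$Su=a_0,\qquad S^\top u'=\sum_{i=1}^m\zeta_ia_i,\qquad \zeta_i(a_i^\top u+a_i')=1\quad(1\le i\le m),$$

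$$\sum_{i=1}^m\zeta_i(\partial_ja_i^\top u+\partial_ja_i')+u'^\top\{\partial_ja_0-(\partial_jS)u\}=\xi_j-\xi_{0j}\quad(j\le l+1).$$

These solutions are isolated over $\mathbb C$. Indeed, near each of them the first line determines $(u,u',\zeta)$ holomorphically from $\xi$, and the second line is then the nondegenerate equation $\nabla\Phi=0$.

Group the variables as $w$, $\mu$, $u$ and $(u',\zeta)$. The multihomogeneous Bézout theorem [18] bounds the number of isolated solutions by the coefficient of $x_1^lx_2x_3^kx_4^{k+m}$ in

$$(Dx_1+D_0x_2+x_3)^k(Dx_1+D_0x_2+x_4)^k(Dx_1+D_0x_2+x_3+x_4)^{m+l+1}.$$

There are $E=2k+m+l+1$ factors. Once the factors supplying $x_1$ and $x_2$ are chosen, at most $l+1$ factors of the last kind supply $x_3$. Thus

$$2^m\le D_0E\cdot D^l\binom El\sum_{j\le l+1}\binom{m+l+1}{j}.$$

Taking logarithms gives $m\lesssim\log D_0+l\log\{D(2+k/l)\}+l\log(1+m/l)$, which implies the claim. □

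We next write $\mathcal F$ as a union of convex sets. For $w=(\mathbf B_2,\dots,\mathbf B_M,H)$ with $H\in\mathbb R^{R\times R}$, let $V(w)=(\mathbf B_M\odot\cdots\odot\mathbf B_2)H$, where $\odot$ is the columnwise Kronecker product. This is a polynomial map of degree $M$. Since $R\le p_2$, its number of variables lies between $q$ and $Mq$. Put $\mathcal V=\{V(w):\|V(w)\|_{\rm op}\le1\}$.

Define linear maps into $\mathcal H$ by

$$T_0\alpha_0=\alpha_0,\qquad T_1\boldsymbol\alpha=\mathbf z^\top\boldsymbol\alpha,\qquad \mathcal TB=\langle B,\mathcal X_{(1)}\rangle,\qquad T_VU=\mathcal T(UV^\top),$$

where $U\in\mathbb R^{p_1\times R}$. Let $\mathbf T_V=(T_0,T_1,T_V)$ act on $\mathbf u=(\alpha_0,\boldsymbol\alpha,U)$, and set

$$\mathcal F_V=\{\mathbf T_V\mathbf u:|\alpha_0|\vee\|\boldsymbol\alpha\|\vee\|U\|\le\Pi'\}.$$

Then $\mathcal F=\bigcup_{V\in\mathcal V}\mathcal F_V$. One inclusion follows from $\|UV^\top\|\le\|U\|$. For the other, choose $H$ so that $VV^\top$ is the projection onto the range of $\mathbf B_M\odot\cdots\odot\mathbf B_2$, and take $U=\mathcal B_{(1)}V$.

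We shall use that $\Lambda$ is nonincreasing, that $q\le\Lambda\le2d$, and that

$$\Lambda(ua)\le\{1+\log(1/u)\}\Lambda(a),\qquad 0<u\le1. \tag{A.1}$$

**Lemma 3.** *Let $h,h_0\in\mathcal H$ and $r>0$ satisfy $\|h\|\vee r\le C$, and let $0<\epsilon<1$. Let $g_V$ be the metric projection of $h$ onto $\mathcal F_V$. Then an $\epsilon r$-separated subset of $\{g_V:V\in\mathcal V\}\cap\mathbb D(h_0,r)$ has at most $\exp\{C_\epsilon\Lambda(r^2)\}$ points.*

*Proof.* The Karush–Kuhn–Tucker conditions give a feasible $\mathbf u$ with

$$g_V=\mathbf T_V\mathbf u,\qquad N\mathbf u=\mathbf T_V^*(h-g_V),$$

where $N=\operatorname{diag}(\nu_0,\nu_1I,\nu_2I)$ and $\nu_j\ge0$. A multiplier is nonzero only if its block of $\mathbf u$ has norm $\Pi'$, so $\nu_j\le C$.

We need a perturbed form of these equations. If $N'\succeq\eta^2I$, $g=\mathbf T\mathbf u+e_1$ and $N'\mathbf u=\mathbf T^*(h-g)+e_2$, then

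$$g=h-(I+\mathbf TN'^{-1}\mathbf T^*)^{-1}(h-e_1-\mathbf TN'^{-1}e_2). \tag{A.2}$$

The right side is affine in $(e_1,e_2)$. It is $1$-Lipschitz in $e_1$. It is $(2\eta)^{-1}$-Lipschitz in $e_2$, because $s/(1+s^2)\le1/2$ for each singular value $s$ of $\mathbf TN'^{-1/2}$. We now treat the two terms of $\Lambda$ separately.

*First term.* Take $N'=N+\eta^2I$, $e_1=0$ and $e_2=\eta^2\mathbf u$, and let $\eta\to0$. After absorbing a scalar into $H$, we see that $g_V$ lies in the closure of

$$\mathcal S=\{h-(I+\mu^2T_1T_1^*+TT^*)^{-1}h\},\qquad T=(\mu_0T_0,T_{V(w)}),$$

where $\mu_0$, $\mu$ and $w$ are unrestricted.

Put $J=(I+\mu^2T_1T_1^*)^{-1}$ and $\Delta=\det(I+\mu^2T_1^*T_1)\ge1$. Both $\Delta$ and $\Delta J$ are polynomials in $\mu$ of degree at most $2p_0$. A point of $\mathcal S$ equals $h-J(h-Tu)$, where

$$\Delta(I+T^*JT)\,u=\Delta T^*Jh.$$

So each affine function of this point, multiplied by $\Delta$, has the form considered in Lemma 2. Here $(\mu_0,w)$ plays the role of $w$, and $k=1+Rp_1$, $l\asymp q$, $D=2M$, $D_0=2p_0+1$. Therefore

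$$\mathrm{vc}(\mathcal S)\lesssim q\log(e+p_1/p_2)+\log(1+p_0),$$

and Lemma 1 applies.

*Second term.* Denote the separated points by $g_i=g_{V_i}$, with associated $\mathbf u_i$, $U_i$ and $N_i$. The operators $\mathbb E\mathcal X_{(1)}\mathcal X_{(1)}^\top$ and $\mathcal T\mathcal T^*$ have trace at most $\Pi^2$. Let $P_1$ project onto the leading $p_2$ eigenvectors of the former. Let $P_2$ project onto the leading $q$ eigenvectors of the latter, or onto $\mathcal H$ if its dimension is smaller.

Write $U_i=U_i'+U_i''$ and $h-g_i=\rho_i'+\rho_i''$, where

$$U_i''=(I-P_1)U_i,\qquad \rho_i''=(I-P_2)(h_0-g_i).$$

Then $U_i'$ and $\rho_i'$ lie in fixed affine spaces of dimension at most $q$.

Let $G$ have the shape of $V$ and independent $\mathrm N(0,\sigma^2)$ entries. Since $T_G^*\rho=(\mathcal T^*\rho)G$,

$$\mathbb E_G\|T_GU_i''\|^2=\sigma^2\,\mathbb E\|\mathcal X_{(1)}^\top U_i''\|^2\le\frac{C\sigma^2}{p_2},\qquad \mathbb E_G\|T_G^*\rho_i''\|^2=\sigma^2R\|\mathcal T^*\rho_i''\|^2\le\frac{C\sigma^2r^2}{p_2}.$$

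Take $\eta=c\epsilon r$ and $\sigma^2=cp_2\eta^4/r^2$ with small constants. By Markov's inequality, $G$ lies with probability at least $1/2$ in the symmetric set

$$\mathcal G_i=\{G:\|T_GU_i''\|\le\eta,\ \|T_G^*\rho_i''\|\le\eta^2\}.$$

Shifting a symmetric set by a matrix $E$ multiplies its Gaussian measure by at least $\exp\{-\|E\|^2/(2\sigma^2)\}$, as one sees by averaging the density at opposite points.

Since $\mathcal V\subset\mathbb D(0,\sqrt R)$, Lemma 1 gives a $\sigma\sqrt q$-net of $\mathcal V$ of size at most $e^{C_\epsilon\Lambda_2}$, where $\Lambda_2=q\log\{e+1/(r^2p_2^2)\}$. Let $V_0$ be a uniformly chosen net point plus $G$. For each $i$,

$$\mathrm P(V_i-V_0\in\mathcal G_i)\ge\tfrac12e^{-q/2-C_\epsilon\Lambda_2}.$$

Hence some fixed $V_0$ satisfies $V_i-V_0\in\mathcal G_i$ for at least this fraction of the indices.

Next place the multipliers on a grid of mesh $\eta^2$. For a further fraction $(\eta^2/C)^3$ of the indices, a single $N'$ satisfies $\eta^2I\preceq N'-N_i\preceq2\eta^2I$. This fraction is also at least $e^{-C_\epsilon\Lambda_2}$, since

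$$\log(e+1/r)\le\log p_2+\log\{e+1/(rp_2)\}\lesssim\Lambda_2.$$

For the retained indices, (A.2) holds with $\mathbf T=\mathbf T_{V_0}$ and

$$e_1=T_{V_i-V_0}U_i,\qquad e_2=(0,0,T_{V_i-V_0}^*(h-g_i))+(N'-N_i)\mathbf u_i.$$

Replace these by $T_{V_i-V_0}U_i'$ and $(0,0,T_{V_i-V_0}^*\rho_i')$. This changes $e_1$ by at most $\eta$ and $e_2$ by at most $C\eta^2$. It therefore moves $g_i$ by at most $C\eta\le\epsilon r/4$.

The new points are $\epsilon r/2$-separated and lie in $\mathbb D(h_0,2r)$. They are values of one polynomial map of $(w,U',\rho')$, which has degree at most $M+1$ and at most $(M+2)q$ variables. By Lemma 1, there are at most $e^{C_\epsilon q}$ of them. So the original set has at most $e^{C_\epsilon\Lambda_2}$ points. □

**Lemma 4.** *Let $f_V$ minimize $L$ on $\mathcal F_V$, and let $\mathcal M=\{f_V:V\in\mathcal V\}$. For $0<r\le C$ and integers $j\ge0$, the set $\mathcal M\cap\mathbb D(h_0,r)$ is covered by $\exp\{Cj^2\Lambda(r^2)\}$ balls of radius $2^{-j}r$.*

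*Proof.* We may assume that the ball meets $\mathcal M$, so that $\|h_0\|\le C$. The map $\Gamma(f)=f-\beta^{-1}\nabla L(f)$ is $\gamma$-Lipschitz with $\gamma=1-\kappa/\beta<1$. By optimality, $f_V$ is the projection of $\Gamma(f_V)$ onto $\mathcal F_V$.

Let $g_V$ be the projection of the fixed vector $h=\Gamma(h_0)$. If $f_V\in\mathbb D(h_0,r)$, then $\|f_V-g_V\|\le\gamma r$ and $g_V\in\mathbb D(h_0,2r)$. Lemma 3 covers these $g_V$ by $e^{C\Lambda(r^2)}$ balls of radius $(1-\gamma)r/2$. The concentric balls of radius $(1+\gamma)r/2$ cover the $f_V$. Repeat this step $O(j)$ times and use (A.1). □

**Lemma 5.** *Let $Z=L-L_n$, and fix $f'\in\mathcal F$ and $r,t>0$. With probability at least $1-e^{-t}$,*

$$\sup_{f\in\mathcal F\cap\mathbb D(f',r)}|Z(f)-Z(f')|\lesssim r\sqrt{\frac{d+t}n}+\frac{d+t}n.$$

*Proof.* We follow the localization argument of [2]. Let $\mathfrak R$ be the expected absolute Rademacher supremum of the differences $f-f'$, and let $\hat r$ be the supremum of their empirical $L_2$ norms. Their values on the sample form a subset of a polynomial image of degree $M$ in $O(d)$ variables. So Lemma 1 and Dudley's entropy integral give $\mathfrak R\lesssim\sqrt{d/n}\,\mathbb E\hat r$.

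The differences are bounded by $2b$, so symmetrization and contraction give $\mathbb E\hat r^2\le r^2+C\mathfrak R$. Hence $\mathfrak R\lesssim r\sqrt{d/n}+d/n$.

By symmetrization and contraction again, the supremum in the lemma has mean at most $C\mathfrak R$. Its summands are bounded and have variance at most $r^2$. By Talagrand's inequality [5], it is at most twice its mean plus $C(r\sqrt{t/n}+t/n)$, with probability at least $1-e^{-t}$. □

*Proof of Theorem 1.* Symmetrization, contraction and the Cauchy–Schwarz inequality give $\mathbb E\sup_{\mathcal F}|Z|\lesssim n^{-1/2}$. The bounded differences inequality then proves the theorem with $n^{-1/2}$ in place of $\psi_n(A)$. It remains to treat the other term of the minimum.

Write $\Lambda=\Lambda(A)$ and

$$\omega(s)=\sup\{|Z(f)-Z(f')|:f,f'\in\mathcal F,\ \mathcal R(f)\vee\mathcal R(f')\le s\}.$$

We claim that for each $s>0$ and $t\ge1$, with probability at least $1-e^{-t}$,

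$$\omega(s)\lesssim\sqrt{tA\Lambda/n}+\sqrt{tsd/n}+td/n. \tag{A.3}$$

Since $\mathcal R\le2b$, we may assume $s\le2b$. Let $f^\circ$ minimize $L$ over the convex class indexed by $\Theta^\circ$. If $f\in\mathcal F_V$ and $\mathcal R(f)\le s$, strong convexity gives

$$\|f-f_V\|^2\le2s/\kappa,\qquad \|f_V-f^\circ\|^2\le r^2:=(1\vee2/\kappa)(A+s).$$

By Lemma 4, the set $\mathcal M\cap\mathbb D(f^\circ,r)$ contains $2^{1-j}r$-nets $\mathcal N_j$ with $\log|\mathcal N_j|\le Cj^2\Lambda$. In particular, $\mathcal N_0$ is a single point. Let $J\ge0$ be the least integer with $4^J\ge d/\Lambda$. Then $(1+J)^3\Lambda\lesssim d$.

For $1\le j\le J$, link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Apply Bernstein's inequality to each link, with failure probability $e^{-Ctj^2\Lambda}$. With probability at least $1-e^{-t}/2$, the total increment of $Z$ along every chain is at most

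$$C\sum_{j=1}^J\Big(2^{-j}rj\sqrt{\frac{t\Lambda}n}+\frac{tj^2\Lambda}n\Big)\lesssim r\sqrt{\frac{t\Lambda}n}+\frac{td}n.$$

Every $f$ with $\mathcal R(f)\le s$ is within $C(\sqrt s+2^{-J}r)$ of $\mathcal N_J$, and $\log|\mathcal N_J|\lesssim d$. By Lemma 5 and a union bound, with probability at least $1-e^{-t}/2$, all the remaining increments are at most

$$C(\sqrt s+2^{-J}r)\sqrt{td/n}+Ctd/n.$$

Since $2^{-J}\sqrt d\le\sqrt\Lambda$ and $r^2\Lambda\lesssim A\Lambda+sd$, this proves (A.3).

Put $s_0=C't(d/n+\sqrt{A\Lambda/n})$ with $C'$ large. Apply (A.3) at $(2^ks_0,t+k)$ for all $k\ge1$. With probability at least $1-e^{-t}$, we obtain $\omega(2^ks_0)\le2^ks_0/4$ for every $k\ge1$. Hence $\omega(s)\le s/2$ for all $s\ge s_0$.

On this event, take any $\theta\in\Theta_S$ and set $s=\mathcal R(\hat\theta)\vee\mathcal R(\theta)\vee s_0$. The definition of $\hat\theta$ gives

$$\mathcal R(\hat\theta)\le\mathcal R(\theta)+\lambda\mathcal P(\theta)+1/n+s/2.$$

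Considering the three possible values of $s$, we conclude that $\mathcal R(\hat\theta)\le s_0+2\{\mathcal R(\theta)+\lambda\mathcal P(\theta)+1/n\}$. □

We now prepare the proof of Theorem 2. Two standard results are used.

- *Testing* (Fano's and Pinsker's inequalities [20, Chapter 2]). There is an absolute $c_0>0$ with the following property. If $N\ge2$ laws have Kullback–Leibler divergence at most $c_0\log N$ from a common law, then every test among them has maximal error probability at least $c_0$.
- *Concentration* [17, Chapter 5]. Let $k\ge3$, and let $F$ be a function of independent Haar matrices in $SO(k)$. If $F$ is $L_0$-Lipschitz for the $\ell_2$ sum of the Frobenius distances, then

$$\mathbb Ee^{u(F-\mathbb EF)}\le e^{Cu^2L_0^2/k},\qquad u\in\mathbb R. \tag{A.4}$$

Let $\mu$ be a law on $p_1\times p_2$ matrices of norm at most $\Pi$. It defines a data distribution as follows. Draw $X\sim\mu$ and an independent uniform sign $y$. Put $yX$ in the slice $(\cdot,\cdot,1,\dots,1)$ of $\mathcal X$, and set all other predictors to zero. By Jensen's inequality, removing the intercept does not increase the risk. So it suffices to consider

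$$L_\mu(B)=\int\phi(\langle B,X\rangle)\,\mathrm d\mu$$

on $\mathbb B^\circ=\{\|B\|\le\Pi'\}$ and on its compact subset $\mathbb B$ of matrices of rank at most $R$. Write $A(\mu)$ for the approximation error, and $\|B\|_\mu^2=\int\langle B,X\rangle^2\mathrm d\mu$.

We use two kinds of laws. For $|t|\le b$, put

$$\tau(t)=\frac{\phi'(-t)-\phi'(t)}{\phi'(-t)+\phi'(t)}.$$

This function is odd, and $|\tau(t)|\le1\wedge4\beta|t|$ by (3.1). The map $u\mapsto\{1+\tau(t)\}\phi(u)+\{1-\tau(t)\}\phi(-u)$ is stationary at $t$. For a symmetric law $\nu$ and $B_0\in\mathbb B^\circ$, let $\nu^{B_0}$ have density $1+\tau(\langle B_0,X\rangle)$ with respect to $\nu$. Then

$$L_{\nu^{B_0}}(B)-L_{\nu^{B_0}}(B_0)\ge\tfrac\kappa2\|B-B_0\|_\nu^2. \tag{A.5}$$

For a positive semidefinite quadratic form $Q$ of rank $k$, let $\nu_Q$ be the law of $\sqrt k\,Q^{1/2}\xi$, where $\xi$ is uniform on the unit sphere of the range of $Q$. For $Q=0$, it is the point mass at zero. Its support has squared radius $k\|Q\|_{\rm op}$.

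Under $\nu_Q$, the variable $\langle B,X\rangle$ has the law of $\sqrt{Q(B)}\,\zeta$ for a fixed symmetric $\zeta$ of unit variance. Differentiating $\Psi(u)=\mathbb E\phi(\sqrt u\,\zeta)$ therefore gives

$$L_{\nu_Q}(B)=\Psi(Q(B)),\qquad \kappa/2\le\Psi'\le\beta/2. \tag{A.6}$$

**Lemma 6.** *Let $\nu$ be symmetric, and let $\mu_0\ge\nu/4$ be a law with $A(\mu_0)\le a_0$. Suppose $L_{\mu_0}$ has minimizers $B_1,\dots,B_N$ over $\mathbb B$, where $N\ge2$, $\|B_i\|_\nu^2\le a_0$, and $\|B_i-B_j\|_\nu^2\gtrsim a_0$ for $i\ne j$. Then for $0<a\le a_0$,*

$$\mathfrak M_n(a)\gtrsim a\wedge\sqrt{a\log N/n}.$$

*Proof.* Let $\pi=a/a_0$ and $0<\sigma\le1$. With $\delta_0$ the point mass at zero, define

$$\mu_i=(1-\pi)\delta_0+\pi\{(1-\sigma)\mu_0+\sigma\nu^{B_i}\}.$$

The matrix $B_i$ minimizes the risk of every component over $\mathbb B$. By (A.5), $A(\mu_i)\le\pi a_0=a$, and the excess risk of $B\in\mathbb B$ is at least $\pi\sigma\kappa\|B-B_i\|_\nu^2/2$. So no $B$ has excess risk below $c\sigma a$ under two different $\mu_i$.

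Define $\bar\mu$ in the same way, with $\nu$ in place of $\nu^{B_i}$. Since $\bar\mu\ge\pi\nu/4$,

$$\mathrm{KL}(\mu_i,\bar\mu)\le\chi^2(\mu_i,\bar\mu)\le C\pi\sigma^2\|B_i\|_\nu^2\le C\sigma^2a.$$

Take $\sigma^2=1\wedge\{c\log N/(na)\}$ and apply the testing bound. □

The next lemma is the source of the logarithm in Theorem 2.

**Lemma 7.** *Let $m$ be an integer exceeding an absolute constant, and put $\ell=m^4$. For every $R\ge1$, there are a positive definite quadratic form $Q$ and a linear form $x$, on matrices with $2R$ columns and at most $2\ell R$ rows, with the following properties.*

1. *$Q(B)+x(B)^2\le C\ell^3\|B\|^2/R$ for all $B$.*
2. *$Q(B)\ge x(B)^2$ whenever $\operatorname{rank}B\le R$.*
3. *There are $N\ge m^{cR^2}$ matrices $B_i$ with $Q(B_i)=x(B_i)=1$ and $Q(B_i-B_j)\ge1/8$ for $i\ne j$. Each has the form $U_iV_i^\top$, where the factors have $R$ columns, $\|U_i\|_{\rm op}^2\le2\ell$ and $\|V_i\|_{\rm op}^2\le2$.*

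*Proof.* First let $R\ge2$. In this proof $|B|^2=\|B\|^2/R$, and inner products are normalized in the same way.

*Construction.* Let $B$ have block rows $[Y_j,Z_j]$, $0\le j\le\ell$, with $R\times R$ blocks. Fix orthogonal matrices $O_1,\dots,O_{\ell-1}$. Put $x=\operatorname{tr}(Y_1)/R$ and

$$D(B)=|Y_0-Z_1^\top|^2+|Z_0-xI|^2+|Y_1-xI|^2+\sum_{j=1}^{\ell-1}|Y_{j+1}-Z_jO_j|^2,$$

$$H(B)=\sum_{j=0}^\ell c_j(|Z_j|^2-|Y_j|^2).$$

Here $c_0=-(\ell+1)/4$, $c_1=1+c_0$, and $c_j=(\ell-j+1)/\ell$ for $j\ge2$. Note that $\sum_jc_j=0$. If $D(B)=0$, summation by parts gives

$$H(B)+2x^2=x^2+\frac1\ell\sum_{j=1}^\ell|Z_j|^2\ge\frac{|B|^2}{3\ell}. \tag{A.7}$$

Every $B$ is at distance $\sqrt{D(B)}$ from the matrix that has $D=0$ and the same $x,Z_1,\dots,Z_\ell$. The form $H+2x^2$ has norm $O(\ell)$. So (A.7) and Young's inequality give, for all $B$,

$$H(B)+2x(B)^2\ge|B|^2/(12\ell)-C\ell^3D(B). \tag{A.8}$$

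Set $Q=(H+2x^2+C_1\ell^3D)/2$ with $C_1$ large. Then $Q$ is positive definite, and property 1 holds.

For an orthogonal $V$, define $B_V$ by

$$Y_0=V^\top,\qquad Y_1=I,\qquad Z_j=Y_jV\ \ (j\ge0),\qquad Y_{j+1}=Z_jO_j\ \ (j\ge1).$$

All its blocks are orthogonal, so $D(B_V)=H(B_V)=0$ and $Q(B_V)=x(B_V)=1$. It is the product of the stacked blocks $Y_j$ and the matrix $[I,V]$, which gives the required factors.

*Property 2.* By homogeneity, we may assume $x(B)=1$. Let $P$ project onto the row space of $B$. Take a polar decomposition $Z_1=\Sigma V$, with $\Sigma\succeq0$ and $V$ orthogonal, and let $P_V$ project onto the row space of $[I,V]$. Put

$$S=\begin{pmatrix}I&Z_1\\Z_1^\top&I\end{pmatrix}.$$

This matrix is within $\sqrt{D(B)}$ of the matrix formed by block rows $1$ and $0$ of $B$. Hence $|S(I-P)|^2\le D(B)$. Also $[I,V]S=(I+\Sigma)[I,V]$, so $|P_V(I-P)|\le|S(I-P)|$. Since $\operatorname{tr}P\le R=\operatorname{tr}P_V$,

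$$|(I-P_V)P|^2\le|P_V(I-P)|^2\le D(B). \tag{A.9}$$

Let $2G$ be the gradient of $H$ at $B_V$. The block rows of $G$ are $c_jY_j[-I,V]$, where $Y_j$ now denotes the blocks of $B_V$. As $\sum_jc_j=0$, we have $B_V^\top G=0$. With $E=B-B_V$ and $B=BP$, this gives $\langle G,E\rangle=\langle GP,E\rangle$. Moreover, (A.9) gives

$$|GP|^2=2\sum_jc_j^2\,|(I-P_V)P|^2\le C\ell^2D(B).$$

Since $x(E)=0$ and $D(E)=D(B)$, it follows from (A.8) that

$$H(B)=2\langle G,E\rangle+H(E)\ge-2|GP||E|+\frac{|E|^2}{12\ell}-C\ell^3D(B)\ge-C\ell^3D(B).$$

This proves property 2 when $C_1$ is large.

*Property 3.* By (A.7),

$$Q(B_V-B_{V'})=\frac1{2\ell}\sum_{j=1}^\ell|Z_j-Z_j'|^2. \tag{A.10}$$

For $R=2$, take $O_j=I$ and let $V$ run over the rotations by multiples of $2\pi/\ell$. Then (A.10) equals $1$ for $V\ne V'$.

For $R\ge3$, let $k=R(R-1)/2$. The skew matrices with $\|S\|_{\rm op}\le1/4$ fill at least half of the cube $[-c/\sqrt R,c/\sqrt R]^k$, by the standard norm bound for matrices with independent bounded centered entries. A volume comparison gives $(c\sqrt m)^k$ such matrices with pairwise $|S-S'|^2\ge2/m$. Their Cayley transforms $V=2(I+S)^{-1}-I$ satisfy $|S-S'|\le|V-V'|\le1$. Keep $N=\lceil m^{k/4}\rceil$ of them. For distinct ones,

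$$\chi:=\langle V,V'\rangle\in[1/2,\,1-1/m].$$

Choose the $O_j$ independently from the Haar measure on $SO(R)$. Fix a pair $V\neq V'$, and put $\xi_j=\langle Z_j,Z_j'\rangle\in[-1,1]$. Since $\mathbb E\,O^\top FO=(\operatorname{tr}F/R)I$ for every matrix $F$,

$$\mathbb E(\xi_{j+m}\mid O_1,\dots,O_{j-1})=\chi^m\xi_j\le1/2.$$

As a function of $O_j,\dots,O_{j+m-1}$, the variable $\xi_{j+m}$ is $2\sqrt{m/R}$-Lipschitz. By (A.4), for $u\ge0$,

$$\mathbb E\{e^{u(\xi_{j+m}-1/2)}\mid O_1,\dots,O_{j-1}\}\le e^{Cu^2m/R^2}.$$

Iterate this bound along a residue class modulo $m$. The average of its $m^3-1$ terms with indices in $(m,\ell]$ exceeds $3/4$ with probability at most $e^{-cm^2R^2}$. For large $m$ we have $mN^2e^{-cm^2R^2}<1$. So some choice of the $O_j$ makes all these averages at most $3/4$, for all pairs. Since $|Z_j-Z_j'|^2=2(1-\xi_j)$, (A.10) is then at least $1/8$.

*The case $R=1$.* Use $\ell$ blocks of size $2\times2$. Identify block $j$ with the real-linear map $\zeta\mapsto(Y_j\zeta+Z_j\bar\zeta)/2$ on $\mathbb C$. Its determinant is $(|Y_j|^2-|Z_j|^2)/4$. Put $x=\operatorname{Re}Y_1$ and

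$$D=|Y_1-x|^2+\sum_{j<\ell}|Y_{j+1}-Z_j|^2,\qquad H=\sum_{j=1}^\ell\frac{\ell-j+1}{\ell}(|Z_j|^2-|Y_j|^2).$$

Then (A.7) and (A.8) hold, and we define $Q$ as before. Property 2 holds because $H$ vanishes on matrices of rank at most one.

For $|v|=1$, the maps $\zeta\mapsto v^{2j-1}\operatorname{Re}(\bar v\zeta)$ form a rank-one matrix with $Y_j=v^{2j-2}$ and $Z_j=v^{2j}$. Letting $v^2$ run over the $\ell$th roots of unity proves property 3. □

*Proof of Theorem 2.* We give three constructions and then combine them.

*Step 1: the parametric term.* Let $k=(p_0\vee Rp_1)\wedge\lceil\sqrt n\rceil$. If $p_0\le Rp_1$, let $\nu$ be uniform on $\pm\Pi E_1,\dots,\pm\Pi E_k$, where the $E_j$ are distinct coordinate matrices supported on the first $R$ columns.

The Varshamov–Gilbert bound gives $N\ge2$ sign vectors $s^{(i)}$, with $\log N\gtrsim k$ and pairwise Hamming distance $\gtrsim k$. Put $B_i=\sqrt{ck/n}\sum_js_j^{(i)}E_j$. These matrices lie in $\mathbb B$ for small $c$.

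The laws $\nu^{B_i}$ have $A=0$ by (A.5), and $n\,\mathrm{KL}(\nu^{B_i},\nu)\le Cck$. Also $\|B_i-B_j\|_\nu^2\gtrsim k/n$. The testing bound and (A.5) give

$$\mathfrak M_n(a)\gtrsim k/n\gtrsim n^{-1/2}\wedge d/n. \tag{A.11}$$

If $p_0>Rp_1$, use the coordinates of $\mathbf z$ in the same way. From now on let $a>0$.

*Step 2: the slow term without the logarithm.* Split the leading $p_2\times p_2$ submatrix of $B$ into blocks $B_{ij}$, where $B_{11}$ is $R\times R$. Put

$$x_j=\operatorname{tr}(B_{jj})/\sqrt R,\qquad e_j=\|B_{jj}\|^2-x_j^2,\qquad e_3=\|B_{12}\|^2+\|B_{21}\|^2.$$

A square matrix $F$ of rank at most $R$ satisfies $(\operatorname{tr}F)^2\le R\|F\|^2$. So $e_1,e_2\ge0$ on $\mathbb B$.

Let $u=R/p_2$. Multiplying $B_{11}$ by $u^{-1/2}$ and $B_{22}$ by $u^{1/2}$ is a diagonal congruence, so it preserves rank. The same trace inequality then gives

$$2x_1x_2\le e_3+e_1/u+ue_2,\qquad B\in\mathbb B. \tag{A.12}$$

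For $x_1,x_2>0$ and $W\in\mathbb R^{R\times(p_2-R)}$ with $WW^\top=I$, define

$$B(x_1,x_2,W)=\frac1{\sqrt R}\begin{pmatrix}x_1I&\sqrt{x_1x_2}\,W\\ \sqrt{x_1x_2}\,W^\top&x_2W^\top W\end{pmatrix},$$

padded with zeros. It has rank $R$ and norm $x_1+x_2$, and it satisfies $e_1=e_2=0$ and $e_3=2x_1x_2$.

Let $v=\Pi^2/q$, $s=\Pi'/3$ and $B_0=B(s,s,W_0)$ for some $W_0$. Let $\nu_0$ be uniform on the four matrices representing the forms $\pm\sqrt v\,x_1$ and $\pm\sqrt v\,x_2$. For a small constant $\epsilon$, define

$$Q_1=\epsilon ve_1/u,\qquad Q_2=\epsilon vu\|B_{22}\|^2,\qquad Q_3=\epsilon^2ve_3.$$

Their ranks are at most $R^2$, $p_2^2$ and $2q$. Hence $\nu_0$ and all the $\nu_{Q_j}$ are supported in the ball of radius $\Pi$. Set

$$\mu_0=(\nu_0^{B_0}+\nu_{Q_1}+\nu_{Q_2}+\nu_{Q_3})/4.$$

By (A.5) and (A.6), $L_{\mu_0}(B_0)$ exceeds the average of the four separate minima over $\mathbb B^\circ$ by at most $C\epsilon vs^2$. Thus $A(\mu_0)\le C\epsilon vs^2$. For small $\epsilon$, (A.5) also shows that a minimizer $B$ over $\mathbb B$ has $x_1,x_2\in[s/2,3s/2]$.

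Replace this $B$ by $B(x_1,x_2,W)\in\mathbb B$. The first of the four risks is unchanged. By (A.6), the next two decrease in total by at least $\kappa\epsilon v(e_1/u+ue_2)/2$. By (A.6) and (A.12), the last increases by at most $\beta\epsilon^2v(e_1/u+ue_2)/2$. So if $\epsilon\le\kappa/\beta$, then $B(x_1,x_2,W)$ is a minimizer for every $W$.

There are $N\ge2$ choices of $W$ with $\log N\gtrsim q$ and pairwise $\|W-W'\|^2\ge R$. If $p_2-R\le2$, take $\pm W_0$. Otherwise, (A.4) gives $\mathrm P(\langle W,W_0O\rangle\ge R/2)\le e^{-cq}$ for Haar $O\in SO(p_2-R)$, so any maximal separated set will do.

Lemma 6, with $\nu=\nu_{Q_3}$ and $a_0\asymp1/q$, now yields

$$\mathfrak M_n(a)\gtrsim a\wedge\sqrt{aq/n},\qquad a\le c/q. \tag{A.13}$$

*Step 3: the logarithm.* Take $m$ and $\ell$ as in Lemma 7, with $\ell\le p_1/p_2$, and let $k=\lfloor p_2/(2R)\rfloor$. A $p_1\times p_2$ matrix contains $k$ submatrices $B^{(1)},\dots,B^{(k)}$ of the size in that lemma, with disjoint rows and disjoint columns. Put

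$$\bar Q(B)=\frac1k\sum_jQ(B^{(j)}),\qquad \bar x(B)=\frac1k\sum_jx(B^{(j)}).$$

Then $\bar Q\ge\bar x^2$ on $\mathbb B$.

For a word $\mathbf i\in\{1,\dots,N\}^k$, stack the corresponding left factors and right factors from Lemma 7. Their product $B_{\mathbf i}$ has rank at most $R$, satisfies $\|B_{\mathbf i}\|^2\le4\ell Rk^2$, and has $\bar Q=\bar x=1$.

For large $m$ we have $N\ge16$. Greedy selection then gives at least $N^k/(2^kN^{k/2})\ge N^{k/4}$ words at pairwise Hamming distance at least $k/2$. These words satisfy $\bar Q(B_{\mathbf i}-B_{\mathbf i'})\ge1/16$, and the logarithm of their number is $\gtrsim q\log m$.

The form $\bar Q$ has rank at most $4\ell R^2k$ and operator norm at most $C\ell^3/(kR)$. Take $v=c/(\ell^4R)$ and $s^2=c/(\ell Rk^2)$. Let $\nu=\nu_{\epsilon v\bar Q}$, and let $\nu_0$ be uniform on the two matrices representing $\pm\sqrt v\,\bar x$. For small $c$, both laws are supported in the ball of radius $\Pi$, and $(3s/2)B_{\mathbf i}\in\mathbb B$. Set

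$$\mu_0=(\nu_0^{sB_{\mathbf i}}+\nu)/2,$$

which does not depend on $\mathbf i$.

As in Step 2, $A(\mu_0)\le C\epsilon vs^2$, and for small $\epsilon$ a minimizer $B$ over $\mathbb B$ has $\bar x(B)\in[s/2,3s/2]$. Each matrix $\bar x(B)B_{\mathbf i}$ has the same value of $\bar x$ as $B$ and no larger value of $\bar Q$. By (A.6), it is also a minimizer. Lemma 6, with $a_0\asymp vs^2\asymp\ell^{-5}p_2^{-2}$, yields

$$\mathfrak M_n(a)\gtrsim a\wedge\sqrt{aq\log m/n},\qquad a\le c\,\ell^{-5}p_2^{-2}. \tag{A.14}$$

*Step 4: conclusion.* Put

$$\varkappa=\frac{p_1}{p_2}\wedge\frac1{ap_2^2},\qquad \Lambda_0=q\log(e+\varkappa)\le2d,\qquad a'=a\wedge(c/q).$$

If $\varkappa$ exceeds a large constant, apply (A.14) with $m=\lfloor(c\varkappa)^{1/20}\rfloor$. Otherwise apply (A.13) at $a'$. In both cases,

$$\mathfrak M_n(a)\gtrsim a'\wedge\sqrt{a'\Lambda_0/n}.$$

If the minimum equals $a'$, then $\sqrt{a'\Lambda_0/n}\le\Lambda_0/n\le2d/n$, and we use (A.11) instead. So in every case

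$$\mathfrak M_n(a)\gtrsim n^{-1/2}\wedge\sqrt{a'\Lambda_0/n}\gtrsim n^{-1/2}\wedge\sqrt{a\Lambda_0/n},$$

where the last step uses $\Lambda_0\ge q$. Together with (A.11), this proves the lower bound.

Under the condition on $p_0$, we have $\Lambda_0\asymp\Lambda(a)$. Since $a\Lambda(a)$ is nondecreasing, integrating the tail bound of Theorem 1 gives the matching upper bound. □

*Proof of Theorem 3.* Write $f^*=f_{\theta^*}$ and $\eta=\mathrm P(y=1\mid\mathbf z,\mathcal X)$. The hypothesis implies $A=0$. It also implies that $f^*$ minimizes the conditional $\phi$-risk almost surely. Hence $2\eta-1=\tau(f^*)$, the rule $\operatorname{sign}f^*$ is a Bayes rule, and $\mathcal R(\hat\theta)\ge\kappa\|f_{\hat\theta}-f^*\|^2/2$.

Where the two signs differ, $|f^*|\le|f_{\hat\theta}-f^*|$. The excess misclassification probability is therefore

$$\mathbb E\big[|\tau(f^*)|\,\mathbb I\{\operatorname{sign}f_{\hat\theta}\ne\operatorname{sign}f^*\}\big]\le4\beta\|f_{\hat\theta}-f^*\|\lesssim\mathcal R(\hat\theta)^{1/2}.$$

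Theorem 1 completes the proof. □
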